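# The worst-case error of belief propagation for single-scan data association

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation (BP) is known to converge on the single-scan data association problem, but the evidence for the accuracy of its individual beliefs has been largely experimental. We define a number $\rho>1$ through a simple test of the converged beliefs on each edge. We prove that BP gives every target's odds of detection to within a factor $\rho$, and its association distribution to within $1-\rho^{-2}$ in total variation. No assumption is made on the size, degrees or cycles of the bipartite graph. For every $\rho$, the first bound is exactly the worst case, and the second is tight within a factor of eight. We also give a local error bound that vanishes on trees, and an algorithm that encloses the exact marginals at the cost per iteration of BP.

## I. Introduction

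Tracking methods descended from joint probabilistic data association (JPDA) [2] need the marginal probability that a given target produced a given measurement. Williams and Lau [1] studied BP as an approximation to these marginals and proved that it converges; see also [3]. In their experiments the error was small, and showed little tendency to grow with the number of targets. They left guarantees of accuracy as future work.

The usual explanation for the accuracy of BP is that correlations die out before they travel around a cycle. This does not apply to a crowded scene, where there are many short cycles and correlations extend over many steps.

This paper bounds the error without appealing to such decay. The main step is an inequality that involves only the exact marginals of a single problem, and that has almost the form of two BP updates. A maximum principle then compares the exact marginals with the beliefs, and a matching construction shows that the comparison cannot be improved.

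### A. Contributions

All results concern a single scan with finite association weights, and beliefs are taken at convergence.

- **An error bound for every target** (Theorem 1). In particular, if the weights are at most $w$ and the target–measurement beliefs are at most $\delta<1$, every target's total variation error is at most $2\sqrt{w\delta/(1-\delta)}$. The error can therefore vanish while the weights grow without bound. Theorem 2 bounds the relative error of joint hypotheses on $k$ targets when $k(\rho-1)$ is small.
- **The exact worst case** (Theorem 4). The bounds on detection odds and on missed detection probabilities cannot be improved for any $\rho$. No estimator that is invariant under graph covers improves on the latter by more than a factor of two.
- **A local bound in terms of cycles** (Theorem 3), which is zero on trees.
- **An algorithm that encloses the exact marginals** (Corollary 1). On $d$-regular bipartite graphs with any common weight, it locates each vertex's probability of being unmatched to within $1/(d+1)$. This gives a quantitative form of the bipartite case of a theorem of Kahn and Kim [7].

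### B. Outline of paper

Section II states the model and two classical inequalities. Section III derives the error bounds and the algorithm. Section IV relates them to earlier work. Section V treats regular graphs and constructs the worst-case examples.

## II. Background

### A. Data association model

An *instance* is a finite bipartite graph $G$ on targets $i$ and measurements $j$, with weights $\psi_{ij}=\psi_{ji}\in[0,\infty)$. Its edges are the pairs of positive weight. The letters $u,v$ denote vertices of either kind. As in [1], missed detections and false alarms are normalised to have weight one. This presumes a detection probability below one and a positive false alarm intensity.

An association event is a matching, with probability proportional to the product of its edge weights. Let $Z(G)$ be the normalising constant. The probability that $v$ is unmatched, and the probability that $i$ is matched to $j$, are
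$$q_v^G=\frac{Z(G-v)}{Z(G)},\qquad p_{ij}=\psi_{ij}\,q_i^G\,q_j^{G-i}=\psi_{ij}\,q_j^G\,q_i^{G-j}.$$
We omit the superscript when the instance is clear, and put $p_{i0}=q_i$. Summing over the partner of $v$ gives
$$\frac1{q_v^G}=1+\sum_u\psi_{uv}\,q_u^{G-v}.\tag{1}$$

### B. Belief propagation

In symmetric notation, the BP equations of [1] are
$$\nu_{v\to u}=\frac1{1+\sum_{k\ne u}\mu_{k\to v}},\qquad \mu_{v\to u}=\psi_{uv}\,\nu_{v\to u}.\tag{2}$$
They have a unique non-negative solution, to which the iteration converges [1, Theorem 1]. The beliefs that estimate $q_v$ and $p_{uv}$ are
$$s_v=\frac1{1+\sum_u\mu_{u\to v}},\qquad x_{uv}=s_v\,\mu_{u\to v}.$$
From these definitions,
$$\nu_{v\to u}=\frac{s_v}{1-x_{uv}},\qquad \frac{x_{uv}}{1-x_{uv}}=\psi_{uv}\nu_{u\to v}\nu_{v\to u},\qquad \psi_{uv}s_us_v=x_{uv}(1-x_{uv}).\tag{3}$$
In particular $x_{uv}=x_{vu}$. With $x_{i0}=s_i$, the *total variation error* of target $i$ is
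$$\mathrm{TV}_i=\tfrac12\sum_{j\ge0}|x_{ij}-p_{ij}|=\sum_{j\ge0}(x_{ij}-p_{ij})_+.$$
It is at least the largest entrywise error, which is the measure used in [1].

### C. Matchings and permanents

The first inequality that we need is due to Heilmann and Lieb [4].

**Lemma 1.** *Let $v\neq z$ be vertices of an instance $H$. Then $q_v^{H-z}\le q_v^H$ if they lie on the same side, and $q_v^{H-z}\ge q_v^H$ otherwise.*

*Proof.* Compare (1) for $H$ and $H-z$, using induction in $H-v$. If $z$ is on the side of $v$, no term of the sum decreases. Otherwise no term increases, and the term $u=z$ disappears. ∎

The second concerns the addition of two vertices to the same side of $H$. Describe a new vertex by a vector $a$. Here $a_0$ is its weight when unmatched, and $a_k$ is the weight of its edge to the vertex $k$ of the opposite side. Adding $a$ and $b$ gives the normalising constant
$$B(a,b)=a_0b_0Z(H)+\sum_k(a_0b_k+a_kb_0)Z(H-k)+\sum_{k\ne l}a_kb_lZ(H-k-l).$$
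Let $e=(1,0,\dots,0)$, so that $B(e,e)=Z(H)$. An ordinary vertex $v$ has the vector $(1,(\psi_{vk})_k)$. If $a,b$ are the vectors of ordinary vertices $v,z$, then
$$B(a,e)=Z(H+v),\qquad B(a,b)=Z(H+v+z),\qquad \frac{B(a,a)}{B(a,e)}=1+\sum_k\psi_{vk}q_k^{H+v}.\tag{4}$$
For non-zero, non-negative $a,b$, define
$$\gamma(a,b)=1-\frac{B(a,b)B(e,e)}{B(a,e)B(b,e)}.$$

**Lemma 2.** *We have $\gamma(a,a)\ge0$ and $\gamma(a,b)^2\le\gamma(a,a)\gamma(b,b)$.*

*Proof.* Alexandrov's inequality for permanents [5] states that
$$\operatorname{per}(A,y,y')^2\ge\operatorname{per}(A,y,y)\operatorname{per}(A,y',y').$$
Here $A$ consists of all but two rows of a square matrix, $A$ and the row $y'$ are non-negative, and $y$ is any real row. The non-negative case follows from the positive case by continuity.

Take the weight matrix of $H$, with the side being enlarged as rows. Give each row a private extra column with entry one. Add $N\geq2$ further columns, which are zero in these rows. Represent $a$ by a row with entries $a_k$ in the original columns, zero in the private columns, and $a_0/N$ in the last $N$ columns. Do the same for $b$, and complete the matrix to a square with rows of ones.

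Up to a positive factor independent of $a,b$, the permanent is $B(a,b)-a_0b_0Z(H)/N$. Letting $N\to\infty$ gives $B(a,e)^2\ge B(a,a)B(e,e)$ for every real $a$. The bilinear form $B(a,e)B(b,e)-B(a,b)B(e,e)$ is thus positive semidefinite, and Cauchy–Schwarz gives the result. ∎

## III. Accuracy of belief propagation data association

### A. Formulation

We call $\rho>1$ *admissible* if, for both orientations $(u,v)$ of every edge,
$$\bigl(1-(1-\rho^{-1})s_u\bigr)\bigl(1-(\rho-1)s_v\bigr)\le1-x_{uv}.\tag{5}$$
This can be checked in one pass over the beliefs. A convenient summary of the beliefs is
$$\eta(G)=\max_{uv}\frac{1-\sqrt{1-x_{uv}}}{\sqrt{s_us_v}}=\max_{uv}\frac{\sqrt{\psi_{uv}x_{uv}/(1-x_{uv})}}{1+\sqrt{1-x_{uv}}},\tag{6}$$
where the two forms agree by (3).

**Lemma 3.** *Each of the following implies that $\rho>1$ is admissible:*

1. $\rho^{1/2}-\rho^{-1/2}\ge\eta(G)$;
2. $x_{uv}\le(1-\rho^{-1})\max(s_u,s_v)$ *on every edge;*
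3. $\rho\ge1+\max_{uv}\psi_{uv}$.

*Proof.* Write the left side of (5) as $(1-a)(1-b)$, with $0<a<1$. We may assume $b<1$. In the first case $\sqrt{ab}\ge1-\sqrt{1-x_{uv}}$, and $(1-a)(1-b)\le(1-\sqrt{ab})^2$. In the second, $\max(a,b)\ge x_{uv}$. In the third, $b\ge\psi_{uv}s_v\ge x_{uv}$. ∎

### B. A closed inequality for the exact marginals

The recursion (1) is not closed, since every step changes the graph. We now show that, after two steps, the deleted vertices can be restored at the price of an inequality. For a non-negative vector $\ell$ indexed by vertices, put
$$D_{u\to v}(\ell)=1+\sum_{k\ne v}\psi_{uk}\ell_k.$$

**Lemma 4.** *In every instance, the vector $\ell=q$ satisfies*
$$\frac1{\ell_v}\le1+\sum_u\frac{\psi_{uv}}{D_{u\to v}(\ell)}\qquad\text{for all }v.\tag{7}$$

*Proof.* By symmetry, let $v=i$ be a target, and put $H=G-i$. The indices $j,l$ run over the measurements and $0$, with the convention $H-0=H$. Set
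$$\pi_j=p_{ij},\qquad c_j=\frac{Z(H-j)}{Z(H)},\qquad D_0=1,\qquad D_j=D_{j\to i}(q)\quad(j\neq0).$$
Define $K(0,l)=1$ and, for $j\ne0$,
$$K(j,l)=c_j\Bigl(1+\sum_{k\ne i}\psi_{kj}\,q_k^{H-l}\Bigr).$$
Conditioning on the partner of $i$ gives $q_k=\sum_l\pi_lq_k^{H-l}$ for targets $k\ne i$. Hence
$$c_jD_j=\sum_l\pi_lK(j,l).\tag{8}$$

We claim that $K(j,l)+K(l,j)\le2$. By (1), $K(j,j)=1$, and then Lemma 1 gives $K(j,0)\le1$. It remains to treat distinct measurements $j,l$. Let $a,b$ be their vectors, and form $B$ and $\gamma$ on $H-j-l$. By (4),
$$K(j,l)=\frac{B(b,e)}{B(a,b)}\cdot\frac{B(a,a)}{B(a,e)}=\frac{1-\gamma(a,a)}{1-\gamma(a,b)}.$$
The denominator is positive, and Lemma 2 gives $2\gamma(a,b)\le\gamma(a,a)+\gamma(b,b)$. Therefore
$$K(j,l)+K(l,j)=\frac{2-\gamma(a,a)-\gamma(b,b)}{1-\gamma(a,b)}\le2.$$

Averaging (8) and using the claim gives
$$\sum_j\pi_jc_jD_j=\sum_{j,l}\pi_j\pi_lK(j,l)\le1.$$
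Since $\pi_j=q_i\psi_{ij}c_j$ for $j\ne0$, Jensen's inequality now yields
$$1\le\sum_j\frac{\pi_j}{c_jD_j}=q_i\Bigl(1+\sum_{j\ne0}\frac{\psi_{ij}}{D_j}\Bigr).\qquad∎$$

### C. Bound on error

The next lemma compares any solution of (7) with the BP messages.

**Lemma 5.** *Let $\rho$ be admissible, and let $\ell>0$ satisfy (7). For every vertex $v$ and every set $A$ of its neighbours,*
$$1+\sum_{u\in A}\mu_{u\to v}\le\rho\Bigl(1+\sum_{u\in A}\psi_{uv}\ell_u\Bigr).$$
*In particular, $1/D_{v\to u}(\ell)\le\rho\,\nu_{v\to u}$ on every edge.*

*Proof.* Let $r$ be the maximum over $(v,A)$ of $(1+\sum_A\mu_{u\to v})/(1+\sum_A\psi_{uv}\ell_u)$, and suppose that $r>\rho$. We have $1/D_{k\to u}(\ell)\le r\nu_{k\to u}$ on every edge, so (7) gives $1/\ell_u\le1+r(1/s_u-1)$. Thus
$$r\ell_u\ge\frac{s_u}{1-(1-r^{-1})s_u}\ge\frac{s_u}{1-(1-\rho^{-1})s_u}.$$
Multiply by $\psi_{uv}$, and use $\psi_{uv}s_u=\mu_{u\to v}(1-x_{uv})$ together with (5):
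$$r\psi_{uv}\ell_u\ge\mu_{u\to v}\bigl(1-(\rho-1)s_v\bigr)=\mu_{u\to v}-(\rho-1)x_{uv}.$$
As $\sum_ux_{uv}\le1$, every pair $(v,A)$ satisfies
$$r\Bigl(1+\sum_A\psi_{uv}\ell_u\Bigr)\ge r-(\rho-1)+\sum_A\mu_{u\to v}>1+\sum_A\mu_{u\to v}.$$
This is a contradiction at a pair that attains $r$. ∎

**Theorem 1.** *Let $\rho$ be admissible. Every vertex $v$ satisfies*
$$\frac1\rho\le\frac{(1-q_v)/q_v}{(1-s_v)/s_v}\le\rho,\qquad |q_v-s_v|\le\frac{\sqrt\rho-1}{\sqrt\rho+1}.\tag{9}$$
*Every target $i$ satisfies*
$$p_{ij}\ge\rho^{-2}x_{ij}\quad(j\ge0),\qquad \mathrm{TV}_i\le1-\rho^{-2}.\tag{10}$$

*Proof.* Lemmas 4 and 5 give
$$1/q_v-1\le\rho\sum_u\mu_{u\to v}=\rho\,(1/s_v-1).$$

For the reverse bound, let $u$ be a neighbour of $v$, and apply Lemma 4 at $u$ in $G-v$. By Lemma 1, deleting $v$ does not decrease any unmatched probability on the side of $u$. Hence
$$\frac1{q_u^{G-v}}\le1+\sum_{k\ne v}\frac{\psi_{ku}}{D_{k\to u}(q)}\le1+\rho\sum_{k\ne v}\mu_{k\to u}\le\frac\rho{\nu_{u\to v}}.\tag{11}$$
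Substitution in (1) gives $1/q_v-1\ge(1/s_v-1)/\rho$.

Two probabilities with odds ratio $\rho$ are furthest apart when their odds are $\rho^{\pm1/2}$, which completes (9). The odds bound also implies $s_v/\rho\le q_v\le\rho s_v$. Together with (11), this gives
$$p_{ij}=\psi_{ij}q_jq_i^{G-j}\ge\rho^{-2}s_j\mu_{i\to j}=\rho^{-2}x_{ij}.$$
Summing $(x_{ij}-p_{ij})_+$ over $j\geq 0$ proves (10). ∎

For an instance with at least one edge, choose $\rho$ with $\rho^{1/2}-\rho^{-1/2}=\eta(G)$. Then $\log\rho\le\eta(G)$. If all weights are at most $w$ and all edge beliefs are at most $\delta<1$, we obtain
$$\mathrm{TV}_i\le2\eta(G)\le2\sqrt{\frac{w\delta}{1-\delta}}.\tag{12}$$

### D. Joint hypotheses

We next bound the association probabilities from above, and examine the product approximation made by JPDA. For an instance $H$, with $q=q^H$, define
$$\epsilon(H)=\max_{uv}\frac{\psi_{uv}}{1/q_u+1/q_v},\qquad g_v^H=1-q_v\Bigl(1+\sum_u\psi_{uv}q_u\Bigr).$$
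By (4), $g_v^H=\gamma(a,a)\in[0,1)$, where $a$ is the vector of $v$ and $\gamma$ is formed on $H-v$.

**Lemma 6.** *For every $v$, $g_v^H\le2\epsilon(H)$.*

*Proof.* We may assume that $\epsilon=\epsilon(H)<1/2$. Put
$$y_{uv}=\psi_{uv}q_uq_v\le\epsilon(q_u+q_v),\qquad \sigma_v=1-g_v=q_v+\sum_uy_{uv}.$$
Lemma 4 then reads
$$1-q_v\le\sum_u\frac{y_{uv}}{\sigma_u-y_{uv}}.$$
Choose $v$ to minimise $\sigma_v-\epsilon q_v$. Every denominator is at least $\sigma_v-2\epsilon q_v$, which is positive because $\sigma_v\ge q_v$. Hence
$$(1-q_v)(\sigma_v-2\epsilon q_v)\le\sigma_v-q_v,$$
which simplifies to $\sigma_v\ge1-2\epsilon(1-q_v)$. It follows that $\sigma_u\ge\sigma_v-\epsilon q_v\ge1-2\epsilon$ for all $u$. ∎

**Lemma 7.** *If $v$ and $z$ lie on opposite sides of $H$, then*
$$q_v^{H-z}\le\frac{q_v^H}{1-\sqrt{g_z^H}}.\tag{13}$$
*If $\epsilon(H)\le1/50$, then $|\log(q_v^{H-z}/q_v^H)|\le8\epsilon(H)$ for all distinct $v,z$.*

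*Proof.* Form $\gamma$ on $H-z$. Let $a$ be the vector of $z$, and let $b$ have $b_v=1$ and all other entries zero. Then
$$\gamma(a,a)=g_z^H,\qquad\gamma(b,b)=1,\qquad\gamma(a,b)=1-q_v^H/q_v^{H-z}.$$
Lemma 2 gives (13).

Now let $\epsilon=\epsilon(H)\le1/50$. By Lemmas 1 and 6 and (13), deleting a vertex multiplies each unmatched probability by at most $5/4$. Thus $\epsilon(H-z)\le5\epsilon/4$ for every $z$.

If $v,z$ lie on the same side, apply Lemma 2 to their vectors on $H-v-z$, and then Lemma 6:
$$0\le1-\frac{q_v^{H-z}}{q_v^H}\le\sqrt{g_v^{H-z}g_z^{H-v}}\le\tfrac52\epsilon.$$
If they lie on opposite sides, then (1), Lemma 1 and the preceding bound give
$$1\ge\frac{q_v^H}{q_v^{H-z}}\ge q_v^H\Bigl(1+\sum_{u\ne z}\psi_{uv}q_u^{H-z}\Bigr)\ge(1-\tfrac52\epsilon)(1-g_v^H-y_{vz})\ge1-\tfrac{13}2\epsilon.$$
Finally, $1-13\epsilon/2\ge e^{-8\epsilon}$ for $\epsilon\le1/50$. ∎

**Theorem 2.** *Let $\rho$ be admissible. Then $p_{ij}\le2\rho^4x_{ij}$ on every edge.*

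*Suppose also that $k(\rho-1)\le1/100$. Consider a feasible hypothesis that assigns $j_1,\dots,j_k\ge0$ to distinct targets $i_1,\dots,i_k$. Its exact probability $P$ satisfies*
$$\Bigl|\log\frac{P}{x_{i_1j_1}\cdots x_{i_kj_k}}\Bigr|\le32k^2(\rho-1).$$

*Proof.* Lemma 5 and Theorem 1 give $1-g_i\ge\rho^{-2}$. By (13) and (3),
$$p_{ij}\le\frac{2\psi_{ij}q_iq_j}{1-g_i}\le2\rho^4x_{ij}.$$

For the second part, put $\xi=\rho-1$. Condition (5) implies $x_{uv}\le\xi(s_u+s_v)$, so $\epsilon(G)\le\rho\xi$. Let $S$ be the set of at most $2k$ vertices named in the hypothesis. Then $P$ is $Z(G-S)/Z(G)$ times the weights of the hypothesised edges.

Delete the vertices of $S$ one at a time. By induction and Lemma 7, every intermediate instance has $\epsilon\le\rho\xi e^{32k\xi}\le2\xi\le1/50$. Each deletion therefore changes each $\log q_v$ by at most $16\xi$. Telescoping gives
$$\Bigl|\log\frac{Z(G-S)}{Z(G)}-\sum_{v\in S}\log q_v\Bigr|\le16k(2k-1)\xi.$$
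Replacing each $q_v$ by $s_v$ costs at most $2k\xi$ in total. Replacing each $\psi_{ij}s_is_j=x_{ij}(1-x_{ij})$ by $x_{ij}$ costs at most $3k\xi$, since $x_{ij}\le2\xi$. The sum is at most $32k^2\xi$. ∎

### E. A local bound in terms of cycles

Theorem 1 allows the worst possible arrangement of cycles. We now give a bound that accounts for the cycles actually present.

For a self-avoiding path $P=(v_0,\dots,v_t)$, let $\nu_P=\nu_{v_t\to v_{t-1}}$, with $\nu_P=s_{v_0}$ when $t=0$. Define the *feedback* into its last vertex by
$$\phi_P=\sum_{r\le t-2}\mu_{v_r\to v_t}.$$

The messages define a random walk. Having traced $P$, the walk stops with probability $\nu_P$, and moves to $u\ne v_{t-1}$ with probability $\pi_u=\nu_P\mu_{u\to v_t}$. If it moves to a vertex already visited, it ends and pays $1+\phi_P$. If it stops before this happens, it pays nothing. Let $\kappa_P$ be the expected payment from $P$, and write $\kappa_v=\kappa_{(v)}$.

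**Theorem 3.** *In every instance, every vertex $v$ and every target $i$ satisfy*
$$\frac1{1+\kappa_v}\le\frac{q_v}{s_v}\le1+\kappa_v,\qquad \mathrm{TV}_i\le2\kappa_i.$$

*Proof.* Let $q_P$ be the probability that $v_t$ is unmatched in $G-\{v_0,\dots,v_{t-1}\}$, and put $R_P=\nu_P/q_P$. Write $Pu$ for $P$ extended by $u$. With sums over neighbours $u\notin P$ of $v_t$, equations (1) and (2) and the definition of the walk give
$$R_P=\nu_P+\sum_u\frac{\pi_u}{R_{Pu}},\qquad \nu_P(1+\phi_P)+\sum_u\pi_u=1,$$
$$\kappa_P=\nu_P\phi_P(1+\phi_P)+\sum_u\pi_u\kappa_{Pu}.$$

We prove $\max(R_P,1/R_P)\le1+\kappa_P$ by induction from the longest paths. The inductive hypothesis gives
$$R_P\le\nu_P+\sum_u\pi_u(1+\kappa_{Pu})\le1+\kappa_P.$$
With Jensen's inequality, it also gives
$$R_P\ge\frac{\nu_P(1+\phi_P)}{1+\phi_P}+\sum_u\frac{\pi_u}{1+\kappa_{Pu}}\ge\frac1{\nu_P(1+\phi_P)^2+\sum_u\pi_u(1+\kappa_{Pu})}=\frac1{1+\kappa_P}.$$

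Finally, $p_{i0}/x_{i0}\ge1-\kappa_i$, and on each edge
$$p_{ij}/x_{ij}=1/(R_{(i)}R_{(i,j)})\ge1-\kappa_i-\kappa_{(i,j)}.$$
Since $\sum_{j>0}x_{ij}\kappa_{(i,j)}=\kappa_i$, we obtain $\mathrm{TV}_i\le2\kappa_i$. ∎

### F. Interpretation of the bounds

The theorems identify two separate reasons for accuracy.

- **No single association dominates.** By Lemma 3, it suffices that each edge belief be uniformly small relative to the larger of the missed detection and false alarm beliefs at its ends. The cycles are then irrelevant.
- **Competition seldom returns to its source.** By Theorem 3, it suffices that a chain of competing claims rarely close a cycle, with closures weighted by their feedback. Confident associations are then allowed.

Neither reason includes the other. On a single edge of large weight, $\kappa_v=0$ but $\rho$ must be large. On $K_{d,d}$ with unit weights, the walk takes about $\sqrt d$ steps and revisits a vertex with probability bounded away from zero, yet $\eta=O(d^{-1/2})$.

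Admissibility is a global condition, so one confident association of large weight can make Theorem 1 weak throughout a scene. We do not claim that either bound reproduces the small numerical errors reported in [1].

### G. Algorithm

Lemma 4 also gives an enclosure for each target separately. Start from $\ell=0$, and repeat the parallel update
$$\ell_v\leftarrow\Bigl(1+\sum_u\frac{\psi_{uv}}{D_{u\to v}(\ell)}\Bigr)^{-1}.\tag{14}$$
Each $D_{u\to v}$ is a sum at $u$ with one term removed, so an iteration takes time linear in the size of the graph. At any stage, report
$$\underline p_{i0}=\ell_i,\qquad \underline p_{ij}=\frac{\psi_{ij}\ell_j}{1+\sum_{l\ne j}\psi_{il}/D_{l\to i}(\ell)},\qquad \Delta_i=1-\sum_{j\ge0}\underline p_{ij},$$
where $l$ runs over measurements.

**Corollary 1.** *At every iteration, $\underline p_{ij}\le p_{ij}\le\underline p_{ij}+\Delta_i$ for all $i$ and all $j\ge0$. The width $\Delta_i$ is non-increasing, and its limit is at most $1-\rho^{-2}$ for every admissible $\rho$.*

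*Proof.* The update is monotone in $\ell$, and by Lemma 4 it maps $q$ to a vector at most $q$. The iterates therefore increase to a positive limit at most $q$. The first inequality of (11) gives $\underline p_{ij}\le p_{ij}$, and normalisation gives the upper bound. The limit satisfies (7) with equality, so Lemma 5 gives $\ell_v\ge s_v/\rho$ and $\underline p_{ij}\ge\rho^{-2}x_{ij}$ there. ∎

## IV. Relationship to other methods

### A. Estimates that are uniform in the degree

The closest earlier results are those of Kahn and Kim [7] and of Yin and Zhang [8]. Kahn and Kim proved that $q_v\sim d^{-1/2}$ on $d$-regular graphs with unit weights. Yin and Zhang compare unmatched probabilities with a fixed point of the monomer recursion, at a small common weight and uniformly in the degree. They then extrapolate to obtain a quasi-polynomial counting algorithm at any fixed weight.

Both works allow non-bipartite graphs, which Theorem 1 does not. For small weights, the third choice of $\rho$ in Lemma 3 is of the same nature as the comparison in [8]. The first two choices reach irregular instances with arbitrarily large weights, and the first gives the exact worst case.

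### B. Correlation decay

The expansion over self-avoiding paths used in Theorem 3 is Godsil's [6]. It underlies [7] and the counting algorithm of [9]. Ihler [10] and Mooij and Kappen [11] bound marginals of general graphical models by propagating uncertainty through such trees. Theorem 3 belongs to this family, and expresses the bound as an expectation determined by the BP messages. Lemma 4 avoids the expansion altogether.

### C. Bethe permanent

The Bethe permanent of a non-negative $n\times n$ matrix is within a factor $2^{n/2}$ of the permanent [12], [13], and Dong and Jain [14] give the sharp factor for each girth. These bounds concern the normalising constant, and do not directly control a single marginal independently of $n$. Alexandrov's inequality is familiar in this subject from Egorychev's proof of the van der Waerden conjecture [5]. Here it is applied to the marginals.

## V. Examples

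### A. Regular graphs

Let $G$ be $d$-regular with common weight $\lambda$ and $d\ge2$. The messages are all equal, so $x_{uv}\le1/d$ and $\eta(G)\le\sqrt{\lambda/(d-1)}$. By Theorem 2, every belief has vanishing relative error when $\lambda/d\to0$. The additive error in $q_v$ can be controlled at every weight.

**Corollary 2.** *In a $d$-regular bipartite graph with any common weight $\lambda>0$, every vertex satisfies*
$$\Bigl|q_v-\frac2{1+\sqrt{1+4d\lambda}}\Bigr|<\frac1{d+1}.$$
*In particular, $q_v=d^{-1/2}+O(1/d)$ when $\lambda=1$.*

*Proof.* The limit of (14) is a constant $\ell$. By (1) and Lemma 1, $\ell\le q_v\le t$, where $t=1/(1+d\lambda\ell)$. The decreasing map $z\mapsto1/(1+d\lambda z)$ sends $\ell$ to $t$. Its fixed point $2/(1+\sqrt{1+4d\lambda})$ therefore also lies in $[\ell,t]$.

With $y=\lambda\ell t$, we have $t=1-dy$ and $\ell=1-dy/(1-y)$. Thus $t-\ell=y(1-\ell)<y$, and $\ell>0$ forces $y<1/(d+1)$. ∎

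### B. The worst case

We stack many dense blocks, each of which biases BP slightly in the same direction. Chains of dense blocks were used in [15] to produce extreme edge probabilities for perfect matchings. Here the accumulated bias is balanced against the damping caused by unmatched vertices.

**Theorem 4.** *Let $1<R<\rho$ and $\delta>0$. There is an instance with $\eta(G)\le\rho^{1/2}-\rho^{-1/2}$, with all edge beliefs at most $\delta$, and with a target $i$ such that*
$$\frac{1-q_i}{q_i}=R^{-1/2},\qquad\frac{1-s_i}{s_i}>R^{1/2}.$$
*Consequently, the factor $\rho$ and the additive bound in (9) are best possible. The total variation bound in (10) is tight within a factor of eight.*

*Proof.* Choose $\tau$, and then a rational $\alpha$, such that
$$\frac{4(R-1)^2}R<\tau<\frac{4(\rho-1)^2}\rho,\qquad\frac{2(R-1)}{\sqrt{\tau R}}<\alpha<1.\tag{15}$$
A *block* is a complete bipartite graph with $n$ targets and $m=\alpha n$ measurements. Put $c=n-m$. We take $n$ large, with $m$ an integer.

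*One block.* Give the edges a common weight $m/(cz)$, with $z$ in a fixed compact subset of $(0,\infty)$. All error terms below are uniform in $z$. Let $U$ be the number of unmatched measurements. Counting matchings gives
$$(u+1)\Pr(U=u+1)=z\,\frac{1-u/m}{1+(u+1)/c}\,\Pr(U=u).$$
Hence $\mathbb EU\le z$ and $\mathbb E[U(U-1)]\le z^2$. The fraction equals $1-u/m-(u+1)/c+O((u+1)^2/n^2)$. Summing over $u$ shows first that $Y(z)=\mathbb EU$ equals $z+O(1/n)$, and then that
$$Y(z)=z-\frac zc\Bigl(\frac z\alpha+1\Bigr)+O(n^{-2}).\tag{16}$$

Let $\hat Y(z)$ be the BP estimate of $\mathbb EU$. By symmetry, the beliefs are $s_j=\hat Y/m$, $s_i=(c+\hat Y)/n$ and $x=(m-\hat Y)/(nm)$. The last identity of (3) becomes
$$\hat Y=z\,\frac{(1-\hat Y/m)(1-x)}{1+\hat Y/c}.$$
Thus $\hat Y\le z$, and the same expansion gives
$$\hat Y(z)=z-\frac zc\Bigl(\frac z\alpha+1-\alpha\Bigr)+O(n^{-2}).\tag{17}$$

*Stacking blocks.* We use parameters $h_0>1$, $\omega>0$ and an integer $N$. Let $F_0$ be a root target joined to $N$ measurements by edges of weight $(h_0-1)/N$. To form $F_{k+1}$, take $N$ blocks with edge weight $\tau n$. Identify each of their targets with the root of its own copy of $F_k$. Then join a new root target to one measurement of each block, with weight $\omega/N$.

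Let $h_k$ be the reciprocal of the exact unmatched probability of the root of $F_k$. Summing out the copies of $F_k$ divides the weights of a block by $h_k$. Put $z_k=\alpha h_k/(\tau c)$ and $\beta=\omega/(\tau nc)$. Equation (1) gives $h_{k+1}=1+\omega Y(z_k)/m$, that is,
$$z_{k+1}=\frac\alpha{\tau c}+\beta Y(z_k).\tag{18}$$

For BP, fix the depth and let $N\to\infty$. By uniqueness, the fixed point is invariant under automorphisms. The messages $\nu\in[0,1]$ therefore fall into a fixed number of classes, whose equations are continuous in $1/N$.

At any limit point, the messages $\mu$ sent away from the root along edges outside the blocks vanish. Working upwards from the leaves, each block then satisfies the BP equations of an isolated block with rescaled weights, and these have a unique solution. It follows that $1/s_{\rm root}$ in $F_k$ converges to a number $\hat h_k$. With $\hat z_k=\alpha\hat h_k/(\tau c)$,
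$$\hat z_{k+1}=\frac\alpha{\tau c}+\beta\hat Y(\hat z_k),\qquad\hat z_0=z_0.\tag{19}$$

*Accumulating the bias.* Choose $h_0$ so that $z_0=\alpha/\sqrt{\tau R}$. Choose $\omega$ so that $z_0$ is an exact fixed point of (18). For large $n$ we have $h_0>1$ and $\omega>0$, and (16) gives
$$\beta=1+\frac1c\Bigl(\frac{z_0}\alpha+1-\frac\alpha{\tau z_0}\Bigr)+O(n^{-2}).$$
Whenever $\hat z_k=rz_0$ with $1\le r\le R$, equations (17) and (19) give
$$c\,\frac{\hat z_{k+1}-\hat z_k}{\hat z_k}=\alpha-(r-1)\frac{z_0}\alpha-\Bigl(1-\frac1r\Bigr)\frac\alpha{\tau z_0}+O(1/n)\ge\alpha-\frac{2(R-1)}{\sqrt{\tau R}}+O(1/n).$$
By (15), this is bounded below by a positive constant when $n$ is large. At some finite depth $k\ge1$, therefore, $\hat h_k>Rh_0=Rh_k$. In particular $\hat h_k-1>R(h_k-1)$.

Rescaling the edges at the top root multiplies $h_k-1$ and $\hat h_k-1$ by the same factor. Choose this factor so that $h_k-1=R^{-1/2}$. For large $N$, the root has the stated odds.

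*Checking the parameters.* The targets of a block are interchangeable, so its edges have $x_{ij}\le1/n$. Their contribution to (6) is at most $\sqrt\tau/2+O(1/n)$, which is below $\rho^{1/2}-\rho^{-1/2}$ for large $n$, by (15). On every other edge, both the belief and the contribution to (6) are at most the weight, by (3). That weight tends to zero as $N\to\infty$. Choosing $n$, then $k$, then $N$ gives the instance.

Finally, $\rho$ is admissible by Lemma 3, and
$$\mathrm{TV}_i\ge q_i-s_i>\frac{\sqrt R-1}{\sqrt R+1}.$$
Let $R\uparrow\rho$, and note that $1-\rho^{-2}\le8(\sqrt\rho-1)/(\sqrt\rho+1)$. ∎

These instances have weights at most $\tau n$ and edge beliefs at most $1/n$. Small beliefs alone therefore do not make BP accurate, and the order $\sqrt{w\delta}$ in (12) cannot be reduced.

### C. Other message passing methods

A *cover* of $G$ is an instance with a map onto $G$ that preserves sides and weights, and is a bijection on the edges at each vertex. Call an estimator *cover-invariant* if it gives the same output at a vertex and at all of its preimages in any finite cover.

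Deterministic parallel message passing that uses only the weights has this property. Examples are BP and the fractional BP of [16], with a fixed parameter and a uniform start.

**Corollary 3.** *Fix $\rho>1$. Over the instances for which $\rho$ is admissible, the worst-case additive error of any cover-invariant estimate of $q_i$ is at least half that of BP.*

*Proof.* Take $G$ from Theorem 4, and let $W=\max_v\sum_u\psi_{uv}$. Every finite graph has finite covers whose girth is at least any given $L$. The beliefs lift to such a cover, so $\rho$ remains admissible.

The walk of Theorem 3 stops with probability at least $1/(1+W)$ at each step, and pays at most $1+W$. Hence
$$\kappa_v\le(1+W)\Bigl(\frac W{1+W}\Bigr)^L$$
in the cover, and the exact probabilities there tend to the beliefs as $L\to\infty$.

The estimator must return a single value both for $q_i$ and for probabilities arbitrarily close to $s_i$. Its worst-case error is thus at least $|q_i-s_i|/2$. Now let $R\uparrow\rho$ and compare with (9). ∎

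## VI. Conclusion

For single-scan data association, a test of the converged beliefs on each edge bounds the error of BP at every target, whatever the number of targets and the arrangement of cycles. For detection odds and missed detection probabilities, the bound is the exact worst case. The inequality behind it also yields an algorithm that encloses the exact marginals.

The worst-case instances are constructed weight matrices, and the sharpness of the bounds on typical tracking data remains to be studied. Association over several scans or sensors is also open. It is likely to need further assumptions, since the analogue of the Kahn–Kim theorem fails for hypergraphs [17].
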